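# The size of gap-free lexicographic duals in multistage convex programming

Claude

*Autonomous unpublished manuscript*

The ordinary dual of a convex control problem with $N$ periods and $n$ state variables has $n$ state variables too, but without a constraint qualification it can leave a duality gap. The gap can be closed by replacing each adjoint vector with a lexicographically ordered list of price functions. Problems with a given initial state are considered, and the lists are drawn from linear spaces of real-analytic maps chosen before the data are seen. For fixed $n$, the least dimension of these spaces that always closes the gap is shown to have the exact order $(\log N)^n/(\log\log N)^{n-1}$. Quadratic prices achieve this order, whereas the standard facial reduction dual needs dimension at least proportional to $N$.

**Keywords:** multistage convex programming, discrete-time optimal control, exact duality, facial reduction, dual state dimension, lower bounds.

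## 1. Dual Problems with Lexicographic Prices

Rockafellar [1] showed that the dual of a multistage convex program is a second multistage program. Each dual stage is built from the data of one primal stage, and consecutive stages are linked by an adjoint vector no larger than the primal state. Under a constraint qualification the optimal values agree, and optimality can be tested one stage at a time. We ask how far the dual state must be enlarged if the constraint qualification is to be dropped.

General methods for dropping it go back to the facial reduction of Borwein and Wolkowicz [3]. Ramana [4] gave an exact dual for semidefinite programs, which can be read as a whole sequence of reduction steps written into one convex program [5]. Liu and Pataki [6] did the same for arbitrary closed convex cones. These duals contain a full set of multipliers for every step. Since $N$ steps may be required, their state dimension grows at least linearly with the horizon.

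We show that polylogarithmic growth suffices, and we find its exact order within a class of duals containing both the ordinary dual and the facial reduction dual. The exponent of the logarithm is the number of primal state variables.

Several ingredients have predecessors. Nonlinear functions of the state serve as multipliers in the work of Krotov [7]. Klep and Schweighofer [8] use squares to record implied linear equations in an exact dual. Our hard problems elaborate Sturm's example of a long reduction sequence [9]. The recursion in Proposition 2.2 resembles one of Parys for parity games [10], and the counting in Proposition 2.3 is in the spirit of the overlap argument for oblivious Turing machines [11].

The states obey

$$x_\tau=A_\tau x_{\tau-1}+B_\tau u_\tau+b_\tau\in R^n\quad\text{for }\tau=1,\dots,N,\tag{1.1}$$

where $x_0$ is 0-dimensional and the controls have any finite dimensions. The problem is

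$$(\mathscr P)\qquad\text{minimize }\ \mathscr F(u)=\sum_{\tau=1}^{N+1}f_\tau(x_{\tau-1},u_\tau)\ \text{ subject to (1.1).}$$

Each $f_\tau$ is convex and lower semicontinuous, with values in $(-\infty,\infty]$ and effective domain $F_\tau$. This is the model of [1] with a given initial state, which has been absorbed into the first stage. The endpoint term is counted as stage $N+1$, and the matrices $C_\tau$ and vectors $c_\tau$ of [1] are absorbed into $f_\tau$. We call $1,\dots,N$ the *times* and $1,\dots,N+1$ the *stages*. Stage $\tau$ involves the states at times $\tau-1$ and $\tau$.

For a real vector $a$, write $a\succeq0$ if $a=0$ or the first nonzero entry of $a$ is positive.

**DEFINITION 1.1.** A *format* $W$ consists of an integer $L\ge0$ and finite-dimensional linear spaces $W_1,\dots,W_N$ of real-analytic maps $R^n\to R^{L+1}$. The indices $1,\dots,L+1$ are its *levels*. For $p_\tau=(p_\tau^1,\dots,p_\tau^{L+1})\in W_\tau$, put

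$$\Delta_\tau^\ell(x,u)=p_\tau^\ell(x^+)-p_{\tau-1}^\ell(x),\qquad x^+=A_\tau x+B_\tau u+b_\tau,\tag{1.2}$$

where terms involving $p_0$ or $p_{N+1}$ are zero. The associated dual problem is

$(\mathscr D_W)$ maximize $\gamma_1+\dots+\gamma_{N+1}$ over $\gamma_\tau\in R$ and $p_\tau\in W_\tau$, subject to

$$\big(\Delta_\tau^1,\dots,\Delta_\tau^L,\ f_\tau+\Delta_\tau^{L+1}-\gamma_\tau\big)\succeq0\ \text{ on }F_\tau,\quad\tau=1,\dots,N+1.\tag{1.3}$$

Constraint $\tau$ involves only $(p_{\tau-1},p_\tau,\gamma_\tau)$ and the data of stage $\tau$. Thus $(\mathscr D_W)$ is a multistage problem with state spaces $W_\tau$.

**PROPOSITION 1.2.** *Each constraint (1.3) defines a convex set, not necessarily closed, and $\inf(\mathscr P)\ge\sup(\mathscr D_W)$.*

*Proof.* The vectors $a\succeq0$ form a convex cone, and the left side of (1.3) is affine in $(p,\gamma)$. Adding (1.3) along a feasible trajectory gives $(0,\dots,0,\mathscr F(u)-\sum\gamma_\tau)\succeq0$. ∎

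**EXAMPLE 1.3.** Let $L=0$ and let $W_\tau$ consist of the linear functions $p_\tau(x)=-y_{\tau+1}\cdot x$. Then $(\mathscr D_W)$ is the dual problem of [1], and $\dim W_\tau=n$. We shall use [1, Thm. 3.2] in the following form. Suppose that $\inf(\mathscr P)$ is finite and some trajectory has $(x_{\tau-1},u_\tau)\in\operatorname{ri}F_\tau$ for all $\tau$. Then there are linear functions $p_\tau$ with

$$\sum_{\tau=1}^{N+1}\ \inf_{x,u}\{f_\tau(x,u)+p_\tau(x^+)-p_{\tau-1}(x)\}=\inf(\mathscr P).\tag{1.4}$$

**EXAMPLE 1.4.** Let $W_\tau$ consist of all affine maps $R^n\to R^{L+1}$. In (1.3), each of the first $L$ entries must be nonnegative on the face of $F_\tau$ cut out by its predecessors. Up to homogenization, this is the facial reduction dual of [6]. Proposition 4.2, applied to the intervals $\{1\},\dots,\{N\}$, will show that it needs $L\ge N$ to close every gap. Then $\dim W_\tau\ge(n+1)(N+1)$.

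Our main result is stated in terms of

$$\rho_n(N)=\frac{(\log N)^n}{(\log\log N)^{n-1}}.$$

**THEOREM 1.5.** *For each $n\ge1$ there are constants $c_n,C_n>0$ such that the following hold for all sufficiently large $N$.*

(a) *There is a format of polynomial maps of degree at most two, with $\dim W_\tau\le C_n\rho_n(N)$ for all $\tau$, such that $\inf(\mathscr P)=\sup(\mathscr D_W)$ for every problem $(\mathscr P)$, feasible or not. The supremum is attained whenever it is finite.*

(b) *If a format satisfies $\inf(\mathscr P)=\sup(\mathscr D_W)$ for every $(\mathscr P)$ with a finite, attained minimum, then*

$$\frac1N\sum_{\tau=1}^N\dim W_\tau\ge c_n\rho_n(N).$$

Parts (a) and (b) are proved in Sections 3 and 4. The lower bound concerns duals of the form $(\mathscr D_W)$, and no claim is made about other kinds of dual. It applies in particular to affine formats, but we do not determine whether those can attain it.

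## 2. Schedules of Time Intervals

A reduction step acts on an interval of times. It has to wait only for earlier steps on overlapping or adjacent intervals. A format must provide room for these steps without knowing where they will occur, and this leads to a combinatorial problem.

An *interval* is a nonempty set of consecutive times. Two intervals *touch* if their union is an interval. The *multiplicity* of a finite sequence of intervals is the largest number of its terms containing one time.

A *chain* is a sequence in which consecutive terms touch. Its union is an interval, called its *range*. A chain is *forward* if its first term contains the least time of its range and its last term contains the greatest. A *run* is a string of consecutive terms of a chain, and is itself a chain.

A *schedule* is a sequence of intervals $I_1,\dots,I_\Lambda$, called *windows*. Its *load* at $\tau$ is the number of windows containing $\tau$. It *carries* $J_1,\dots,J_s$ if there are indices $\lambda(1)<\dots<\lambda(s)$ with $J_k\subset I_{\lambda(k)}$. It is *$n$-universal* if it carries every chain of multiplicity at most $n$.

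**PROPOSITION 2.1.** *Let $I_1,\dots,I_\Lambda$ be $n$-universal, and let $J_1,\dots,J_s$ be any sequence of multiplicity at most $n$. There are indices $\lambda(k)$ with $J_k\subset I_{\lambda(k)}$, such that $\lambda(j)<\lambda(k)$ whenever $j<k$ and $J_j$ touches $J_k$.*

*Proof.* Define $\lambda(k)$ recursively as the least index meeting these requirements, or as $\infty$ if there is none. From any term $J_k$, pass repeatedly to an earlier touching term with the largest $\lambda$, until no earlier touching term exists. In their original order, the terms so obtained form a chain of multiplicity at most $n$.

Along this chain, $\lambda$ places each term in the earliest window that contains it and follows the window of its predecessor. That rule succeeds for every chain the schedule carries. Hence $\lambda(k)<\infty$. ∎

**PROPOSITION 2.2.** *For fixed $n\ge1$ there is an $n$-universal schedule on $N$ times with maximum load $O(\rho_n(N))$.*

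*Proof.* Let $\alpha_n(N)$ be the least maximum load of an $n$-universal schedule, with $\alpha_n=0$ for $n\le0$. Let $\beta_n(N)$ be the corresponding quantity when only forward chains must be carried. Both are nondecreasing in $N$, and $\beta_n(1)=n$.

We repeatedly use the following observation about a chain of multiplicity at most $n$. If each time in the range of a nonempty run lies in $r$ terms outside the run, then the run has multiplicity at most $n-r$.

Every chain contains a run with the same range that is either forward or the reverse of a forward chain. The terms before this run have multiplicity at most $n-1$, and so do those after it. Therefore

$$\alpha_n(N)\le2\beta_n(N)+2\alpha_{n-1}(N).\tag{2.1}$$

We next prove that, for integers $q\ge2$ and $M\ge1$,

$$\beta_n(qM)\le\beta_n(M)+8n\,\alpha_{n-1}(M)+60n^2q^2\big(1+\alpha_{n-2}(M)\big).\tag{2.2}$$

Put $e_i=iM$, and divide the times into blocks $\{e_{i-1}+1,\dots,e_i\}$ for $i=1,\dots,q$. Take a forward chain of multiplicity at most $n$. Call a term *exceptional* if it contains some $e_i$. There are at most $nq$ such terms. The others form at most $nq+1$ maximal runs, called *visits*, each lying in one block.

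Unless it begins the chain, a visit to block $i$ is immediately preceded by an exceptional term. Since this term touches the visit, it contains $e_{i-1}$ or $e_i$. Each block therefore has at most $2n+1$ visits.

Call a visit $V$ *premature* if a later visit lies in a lower block. In that case let $Q$ be a term of the later visit. Write $V=V'RV''$, where the term $R$ contains the greatest time in the range of $V$. This range is covered by each of the following:

- the terms from the beginning of the chain through $R$;
- the terms from $R$ up to, but not including, $Q$;
- the terms after $Q$.

Here we use that the chain is forward and that $Q$ lies entirely below the range of $V$. The last two coverings show that $V'$ is empty or has multiplicity at most $n-2$. The first and last show the same for $V''$.

The visits that are not premature occur in nondecreasing order of their blocks. Call such a visit to block $i$ *principal* if no earlier term contains $e_i$ and no later term contains $e_{i-1}$. If it is not principal, its range is covered by earlier terms or by later terms, so its multiplicity is at most $n-1$. A block has at most one principal visit, because any two visits to it are separated by a term containing $e_{i-1}$ or $e_i$.

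In a principal visit $V$, choose terms $P$ and $R$ containing the least and greatest times of its range. If $P$ does not come after $R$, let $V^0$ be the run from $P$ to $R$. Otherwise let $V^0$ be the single term $R$. In both cases $V=V'V^0V''$ with $V^0$ forward, and $V',V''$ have multiplicity at most $n-1$. In the first case this holds because $V^0$ covers the range of $V$. In the second case, $V'$ is covered by the run from $R$ to $P$, and $V''$ by the run from the beginning of the chain to $R$.

We have now cut the chain into runs of two kinds:

1. At most $nq+3(nq+1)\le6nq$ runs that are single terms, or lie in one block and have multiplicity at most $n-2$.
2. For each block in turn, at most $2n+2$ runs of multiplicity at most $n-1$, and at most one forward run of multiplicity at most $n$.

Take the full interval, follow it by an optimal $(n-2)$-universal schedule on each block, and repeat all this $6nq$ times. The resulting schedule $\mathscr X$ carries any succession of at most $6nq$ runs of the first kind. Its load is at most $6nq(1+\alpha_{n-2}(M))$.

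For each block in turn, list $2n+2$ optimal $(n-1)$-universal schedules, then an optimal schedule for forward chains of multiplicity at most $n$, then $2n+2$ more optimal $(n-1)$-universal schedules. Insert $\mathscr X$ before each of these and at the end. This uses $(4n+5)q+1\le10nq$ copies of $\mathscr X$. The result carries the chain and does not depend on it, which proves (2.2).

For $n=1$, take $q=2$ to get $\alpha_1(N)=O(\log N)$. For $n\ge2$, take $q=\lceil(\log N)^{1/3}\rceil$. By induction on $n$, the last two terms of (2.2) are $O(\rho_{n-1}(N))$ for all $M\le N$. Iterating (2.2) $O(\log N/\log\log N)$ times and using (2.1) gives $\alpha_n(N)=O(\rho_n(N))$. ∎

**PROPOSITION 2.3.** *For fixed $n\ge1$, every $n$-universal schedule on $N$ times has average load $\Omega(\rho_n(N))$.*

*Proof.* We begin with a splitting principle. Let $\mathscr C_1,\dots,\mathscr C_m$ be finite nonempty families of nonempty chains. Suppose that a schedule carries every concatenation of one member from each family, in that order. Then the schedule can be cut into $m$ consecutive segments, of which the $j$th carries every member of $\mathscr C_j$.

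To see this, take the shortest initial segment carrying every member of $\mathscr C_1$. Some member is carried by no shorter initial segment. Using that member first shows that the rest of the schedule carries all concatenations from $\mathscr C_2,\dots,\mathscr C_m$. Now use induction.

Call a forward chain with range $H$ a *traversal* of $H$. Let $\mu_n(M)$ be the least average load of a schedule on $M$ times that carries all their traversals of multiplicity at most $n$. We claim that

$$\mu_1(2M)\ge\mu_1(M)+\tfrac12,\tag{2.3}$$

$$\mu_n(qM)\ge\mu_n(M)+\tfrac14\min\{q-1,\ \mu_{n-1}(M)\}\quad\text{for }n\ge2,\ q\text{ even}.\tag{2.4}$$

Take an optimal schedule on an interval $H$ of $qM$ times, divided into consecutive blocks $H_1,\dots,H_q$ of length $M$. Traversals of the successive blocks concatenate to a traversal of $H$. The schedule therefore splits into segments $\mathscr S_1,\dots,\mathscr S_q$, where $\mathscr S_i$ carries all traversals of $H_i$ of multiplicity at most $n$.

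The total load counts pairs consisting of a window and a time in it. Call a pair *diagonal* if, for some $i$, the window belongs to $\mathscr S_i$ and the time to $H_i$. Intersecting the windows of $\mathscr S_i$ with $H_i$ shows that there are at least $qM\mu_n(M)$ diagonal pairs.

Each *full* window, meaning one equal to $H$, contributes $(q-1)M$ nondiagonal pairs. There is at least one full window, because $H$ alone is a traversal. With $q=2$ this gives (2.3). It also gives (2.4) if there are at least $q/4$ full windows.

Otherwise, there are at least $q/4$ odd indices $i$ for which neither $\mathscr S_i$ nor $\mathscr S_{i+1}$ contains a full window. Fix such an $i$. Concatenate traversals of $H_1,\dots,H_q$ of multiplicity at most $n-1$, and insert the term $H$ between those of $H_i$ and $H_{i+1}$. This always gives a traversal of $H$ of multiplicity at most $n$.

By the splitting principle, there is a full window with the following property. The windows before it carry all traversals of $H_i$ of multiplicity at most $n-1$, and those after it do the same for $H_{i+1}$. This full window either precedes $\mathscr S_i$ or follows $\mathscr S_{i+1}$. Accordingly, $H_i$ or $H_{i+1}$ supplies at least $M\mu_{n-1}(M)$ nondiagonal pairs. Different odd indices involve different blocks, so (2.4) follows.

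We now show by induction on $n$ that $\mu_n(2^m)=\Omega(m^n/(\log m)^{n-1})$. For $n=1$ this follows from (2.3). For $n\ge2$, put $h=\lceil n\log_2m\rceil$ and $q=2^h$. Apply (2.4) with $M=2^{m-jh}$ for $j=1,\dots,\lfloor m/(2h)\rfloor$. Each of these $\Omega(m/\log m)$ applications contributes $\Omega(m^{n-1}/(\log m)^{n-2})$, as required.

For general $N$, restrict the schedule to the first $2^m$ times, where $N/2<2^m\le N$. ∎

## 3. Duality without a Constraint Qualification

For affine sets $E=(E_1,\dots,E_N)$ in $R^n$, put

$$F_\tau[E]=\{(x,u)\in F_\tau\mid x\in E_{\tau-1},\ x^+\in E_\tau\},$$

omitting the conditions involving $E_0$ and $E_{N+1}$. The next proposition is a facial reduction step, arranged so that it produces a new equation at every time it involves.

**PROPOSITION 3.1.** *Suppose that every $F_\tau[E]$ is nonempty, but no trajectory has $(x_{\tau-1},u_\tau)\in\operatorname{ri}F_\tau[E]$ for all $\tau$. Then there are an interval $J$ and affine functions $h_\tau$, with $h_\tau=0$ for $\tau\notin J$ and $h_\tau\not\equiv0$ on $E_\tau$ for $\tau\in J$, such that*

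$$h_\tau(x^+)-h_{\tau-1}(x)\ge0\ \text{ on }F_\tau[E],\quad\tau=1,\dots,N+1.\tag{3.1}$$

*Proof.* On the product $\Pi$ of the sets $F_\tau[E]$, define an affine map $T$ into $(R^n)^N$. Its $\tau$th component is the outgoing state $x^+$ of stage $\tau$ minus the incoming state $x$ of stage $\tau+1$. By hypothesis and [2, Thm. 6.6],

$$0\notin T(\operatorname{ri}\Pi)=\operatorname{ri}T(\Pi).$$

Proper separation [2, Thm. 11.3] gives $y$ such that $y\cdot T$ is nonnegative and not identically zero on $\Pi$.

Put $y_0=y_{N+1}=0$, and let $m_\tau$ be the infimum of $y_\tau\cdot x^+-y_{\tau-1}\cdot x$ on $F_\tau[E]$. These numbers are finite and have a nonnegative sum. Hence the functions

$$h_\tau(x)=y_\tau\cdot x-(m_1+\dots+m_\tau),\qquad\tau=1,\dots,N,$$

satisfy (3.1), with $h_0=h_{N+1}=0$.

The left sides of (3.1) add up to $y\cdot T$, so $h_\tau\not\equiv0$ on $E_\tau$ for some $\tau$. Let $J$ be a maximal interval of such times, and replace $h_\tau$ by zero outside $J$. At the times adjacent to $J$, the function $h_\tau$ already vanished on $E_\tau$. Thus (3.1) is preserved. ∎

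*Proof of Theorem 1.5(a).* Take the schedule of Proposition 2.2 and append the window $\{1,\dots,N\}$. Call the result $I_1,\dots,I_\Lambda$, and put $L=2\Lambda+1$. Let $W_\tau$ consist of the maps $p$ such that:

- $p^{2\lambda-1}$ is affine and $p^{2\lambda}$ has degree at most two, if $\tau\in I_\lambda$;
- $p^{2\lambda-1}=p^{2\lambda}=0$, if $\tau\notin I_\lambda$;
- $p^L$ is constant and $p^{L+1}$ is linear.

Each window containing $\tau$ contributes $(n+1)(n+4)/2$ dimensions, and the last two levels contribute $n+1$. Hence $\dim W_\tau=O(\rho_n(N))$.

Now let $(\mathscr P)$ be given. Start with $E^0_\tau=R^n$. As long as Proposition 3.1 applies to $E^{k-1}$, take its interval $J_k$ and functions $h^k_\tau$, and put

$$E^k_\tau=E^{k-1}_\tau\cap\{h^k_\tau=0\}.$$

No feasible trajectory is lost in this step, since by (3.1) the numbers $h^k_\tau(x_\tau)$ are nondecreasing and begin and end at zero. For every $\tau\in J_k$, the set $E_\tau$ loses a dimension or becomes empty. The process therefore stops after some number $s\ge0$ of steps.

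If $s\ge1$, the sets $E_\tau^{s-1}$ are nonempty, so $J_1,\dots,J_{s-1}$ has multiplicity at most $n$. Assign these intervals to windows by Proposition 2.1, and put $\lambda(s)=\Lambda$. Define

$$p_\tau^{2\lambda(k)-1}=h^k_\tau,\qquad p_\tau^{2\lambda(k)}=\tau\,(h^k_\tau)^2\qquad\text{for }\tau\in J_k.\tag{3.2}$$

Set all other components on the first $2\Lambda$ levels equal to zero. There is no conflict, because intervals sharing a window do not touch.

Fix a stage $\tau$. The steps that affect it are those for which $J_k$ meets $\{\tau-1,\tau\}$. Their intervals touch one another, so they occupy distinct windows in their original order. Consider such a step and a point $(x,u)\in F_\tau[E^{k-1}]$. The first entry contributed by the step is

$$h^k_\tau(x^+)-h^k_{\tau-1}(x)\ge0.$$

If this is zero, the second entry is

$$\tau h^k_\tau(x^+)^2-(\tau-1)h^k_{\tau-1}(x)^2=h^k_\tau(x^+)^2\ge0.$$

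Both entries vanish exactly when $(x,u)\in F_\tau[E^k]$. Induction over these steps gives

$$(\Delta_\tau^1,\dots,\Delta_\tau^{2\Lambda})\succeq0\ \text{ on }F_\tau,\quad\text{with equality exactly on }F_\tau[E^s].\tag{3.3}$$

The process can stop in two ways. Suppose first that some trajectory lies in the relative interiors of all the sets $F_\tau[E^s]$. Restricting each $f_\tau$ to $F_\tau[E^s]$ preserves lower semicontinuity and the optimal value, and the restricted problem satisfies the constraint qualification in Example 1.3. If the value is $-\infty$, Proposition 1.2 finishes the proof. If it is finite, put $p^L_\tau=0$, and take $p^{L+1}_\tau$ and $\gamma_\tau$ to be the linear functions and the infima in (1.4) for the restricted problem. By (3.3), this is a feasible dual point with value $\inf(\mathscr P)$.

Suppose instead that $F_\sigma[E^s]$ is empty for some $\sigma$. Then $(\mathscr P)$ is infeasible. Put $p^L_\tau=\tau$ for $\tau<\sigma$ and $p^L_\tau=\tau-N-1$ for $\tau\ge\sigma$. This gives $\Delta^L_\tau=1$ for all $\tau\ne\sigma$. Together with (3.3), it makes the first $L$ entries of (1.3) lexicographically positive throughout every $F_\tau$. The numbers $\gamma_\tau$ are then arbitrary, and $\sup(\mathscr D_W)=\infty$. ∎

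**COROLLARY 3.2.** *Let $W$ be the format just constructed. A feasible control $\bar u$, with trajectory $\bar x$, is optimal if and only if there are $p_\tau\in W_\tau$ such that, at every stage, $(\bar x_{\tau-1},\bar u_\tau)$ minimizes*

$$(\Delta^1_\tau,\dots,\Delta^L_\tau,\ f_\tau+\Delta^{L+1}_\tau)$$

*lexicographically over $F_\tau$. Each $p_\tau$ can be chosen with at most $2n+1$ nonzero components.*

*Proof.* Sufficiency follows by adding over the stages. For necessity, use the optimal dual point constructed above. Along the optimal trajectory, the vectors in (1.3) are $\succeq0$ and have sum zero, so each is zero. Since $(\mathscr P)$ is feasible, at most $n$ steps involve any one time. The count of components now follows from (3.2). ∎

For an individual problem, then, the number of price functions needed at a time does not depend on $N$. The growth in Theorem 1.5 comes from fitting the prices for all problems into the same linear spaces.

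## 4. Lower Bounds on the Dual State Dimension

We now associate with each chain a problem that forces a dual solution to reproduce that chain. Let $\psi(0)=0$ and $\psi(t)=te^{-1/t}$ for $t>0$. This function is convex on $[0,\infty)$, positive for $t>0$, and $o(t^m)$ at zero for every $m$.

**EXAMPLE 4.1.** Let $J_1,\dots,J_s$ be a chain of multiplicity at most $n$. Introduce a variable $z^k_\tau$ for each $\tau\in J_k$, and put $z^k_\tau=0$ otherwise. The variables present at time $\tau$, in increasing order of $k$, are the first coordinates of $x_\tau$. Any remaining coordinates are unrestricted. The whole of $x_\tau$ is chosen as part of $u_\tau$, so $A_\tau=0$.

Let $S_k=J_k\cup(J_k+1)$ be the set of stages involving $z^k$. The increments $z^k_\tau-z^k_{\tau-1}$, for $\tau\in S_k$, can be any numbers with sum zero. Choose stages

$$\sigma_0\in S_1,\qquad\sigma_k\in S_k\cap S_{k+1}\ \ (1\le k<s),\qquad\sigma_s\in S_s.$$

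This is possible because consecutive intervals touch. For $k=1,\dots,s$, give stage $\sigma_k$ an additional control $w_k\ge0$, and put $w_0=0$. Impose

$$z^k_\tau-z^k_{\tau-1}\ \ge\ [\tau=\sigma_k]\,\psi(w_k)-[\tau=\sigma_{k-1}]\,w_{k-1}\quad\text{for }\tau\in S_k,\tag{4.1}$$

where a bracket is 1 if its condition holds and 0 otherwise. Finally, give stage $\sigma_s$ controls $\xi\in[0,1]$ and $\eta\ge0$ with $\xi^2\le\eta w_s$. The total cost is $-\xi$.

Each stage has a linear cost on a closed convex set. Adding (4.1) over $S_k$ gives $\psi(w_k)\le w_{k-1}$. Thus every feasible point has $w_1=\dots=w_s=0$ and $\xi=0$. The zero control is feasible, so $\min(\mathscr P)=0$.

Let $X_j$ denote the subspace of $R^n$ on which the first $j$ coordinates vanish. Say that a map $p$ *starts at level* $\ell\le L$ *on* $X_j$ if $p^1,\dots,p^{\ell-1}$ vanish identically on $X_j$ and $p^\ell$ does not.

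**PROPOSITION 4.2.** *In Example 4.1, let $(p,\gamma)$ be feasible for $(\mathscr D_W)$ in any format, with $\sum\gamma_\tau>-1$. Then there are levels $\ell_1<\dots<\ell_s\le L$ such that, for every $\tau\in J_k$, the map $p_\tau$ starts at level $\ell_k$ on one of $X_0,\dots,X_{n-1}$.*

*Proof.* Regard $p^\ell_\tau$ and $\Delta^\ell_\tau$ as analytic functions on the space $(R^n)^N$ of state sequences. Let $Z_k$ be the subspace where $z^1=\dots=z^k=0$, with $Z_0$ the whole space. Call a state sequence *admissible at stage* $\tau$ if it satisfies that stage's constraints for some values of the additional controls. Choose $d^k\in Z_{k-1}$ whose only nonzero variables belong to $z^k$, and whose increment at $\sigma_k$ is 1.

Let $\ell_k$ be the least $\ell\le L$ such that some $p^\ell_\tau$ is not identically zero on $Z_{k-1}$. We verify three facts.

*These levels exist.* It is enough to consider $k=s$. Suppose the first $L$ levels all vanish on $Z_{s-1}$. Evaluating (1.3) at zero gives $\gamma_\tau\le\Delta_\tau^{L+1}(0)$ for $\tau\ne\sigma_s$.

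At stage $\sigma_s$, use the states $\psi(t)d^s$ and the controls $w_s=t>0$, $\xi=1$, $\eta=1/t$, with the other $w_i$ zero. This gives

$$\gamma_{\sigma_s}\le-1+\Delta^{L+1}_{\sigma_s}(\psi(t)d^s).$$

Letting $t\downarrow0$ and adding yields $\sum\gamma_\tau\le-1$, a contradiction.

From now on fix $k$ and write $\ell=\ell_k$. All earlier levels vanish on $Z_{k-1}$, so (1.3) implies

$$\Delta^\ell_\tau(z)\ge0\quad\text{whenever }z\in Z_{k-1}\text{ is admissible at stage }\tau.\tag{4.2}$$

*Level $\ell$ vanishes on $Z_k$.* Take any $\zeta\in Z_k$ satisfying

$$\zeta^i_\tau-\zeta^i_{\tau-1}>-[\tau=\sigma_{i-1}]\quad\text{for all }i>k,\ \tau\in S_i.\tag{4.3}$$

Such points form a nonempty open subset of $Z_k$. Put $w_i=0$ for $i<k$, $w_i=t$ for $i\ge k$, and $\xi=\eta=0$.

For small $t>0$, the sequence $t\zeta$ satisfies the constraints (4.1) of index greater than $k$ strictly, because $\psi(t)=o(t)$. The only constraint it violates is the one of index $k$ at stage $\sigma_k$. At that stage, $t\zeta+\psi(t)d^k$ is admissible. By (4.2) and local Lipschitz continuity, there is a constant $C$ with

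$$\Delta^\ell_\tau(t\zeta)\ge0\ \ (\tau\ne\sigma_k),\qquad\Delta^\ell_{\sigma_k}(t\zeta)\ge-C\psi(t).$$

These quantities add up to zero, so each is $O(\psi(t))$. Each is also analytic in $t$, and hence vanishes for all $t$. Taking $t=1$ and varying $\zeta$, we find that every $\Delta_\tau^\ell$ vanishes on $Z_k$. So do their partial sums $p^\ell_\tau$. In particular, $\ell_{k+1}>\ell_k$ when $k<s$.

*Level $\ell$ is nonzero at every time of $J_k$.* For each $\sigma\in S_k$, there is a nonempty open subset of $Z_{k-1}$ whose points are admissible at all stages except possibly $\sigma$. Indeed, fix a small $t$ and the controls just used. Take $z^i$ near $t\zeta^i$ for $i>k$, and give $z^k$ increments greater than $\psi(t)$ at all stages of $S_k$ other than $\sigma$.

Suppose that $p^\ell_\theta$ vanishes on $Z_{k-1}$ for some $\theta\in J_k$. On the open set for $\sigma=\theta+1$, the functions $\Delta^\ell_1,\dots,\Delta^\ell_\theta$ are nonnegative and have sum $p^\ell_\theta=0$. They therefore vanish there, and by analyticity on all of $Z_{k-1}$. The open set for $\sigma=\theta$ gives the same conclusion for $\Delta^\ell_{\theta+1},\dots,\Delta^\ell_{N+1}$. Then every $p^\ell_\tau$ vanishes on $Z_{k-1}$, contrary to the definition of $\ell$.

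Finally, for $\theta\in J_k$ the projection of $Z_{k-1}$ onto the state at time $\theta$ is $X_j$, where $j\le n-1$ counts the earlier intervals containing $\theta$. Thus $p_\theta$ starts at level $\ell_k$ on $X_j$. ∎

*Proof of Theorem 1.5(b).* Call a level $\ell\le L$ *critical at* $\tau$ if some member of $W_\tau$ starts at level $\ell$ on one of $X_0,\dots,X_{n-1}$. For fixed $j$, the subspaces

$$\{p\in W_\tau\mid p^1,\dots,p^\ell\text{ vanish on }X_j\},\qquad\ell=0,\dots,L,$$

decrease strictly at every level where some member starts on $X_j$. Hence at most $n\dim W_\tau$ levels are critical at $\tau$.

For $\ell=1,\dots,L$ in turn, list the maximal intervals of times at which $\ell$ is critical. This gives a schedule whose load at $\tau$ is at most $n\dim W_\tau$.

Take any chain of multiplicity at most $n$. The format leaves no gap in Example 4.1, so Proposition 4.2 applies and shows that the schedule carries the chain. The schedule is therefore $n$-universal, and Proposition 2.3 completes the proof. ∎

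The spaces $W_\tau$ have so far been independent of the data. Letting them depend on a long stretch of neighboring stages does not change the worst-case order.

**COROLLARY 4.3.** *Fix $n\ge1$ and $0<\varepsilon<1$. Suppose that $L$ depends only on $n$ and $N$, while $W_\tau$ may also depend on the data of stages $\tau-r+1,\dots,\tau+r$, where $1\le r\le N^{1-\varepsilon}$. If there is no gap for any problem with a finite, attained minimum, then $\dim W_\tau=\Omega(\rho_n(N))$ for some problem and some $\tau$. The constant depends only on $n$ and $\varepsilon$.*

*Proof.* Let $D$ bound all the dimensions. Form $N'=\lfloor N/(2r+1)\rfloor$ consecutive groups of $2r+1$ times. Expand a chain of multiplicity at most $n$ on these groups to a chain of intervals of times. In Example 4.1, choose each $\sigma_k$ as small as possible, so that it lies at a group boundary.

The space at the middle time of a group then depends only on stages interior to that group. Their constraints say just that the first $m$ state coordinates are nondecreasing, for some $m\in\{0,\dots,n\}$. So at most $n+1$ different spaces can occur at that middle time.

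Call a level critical for the group if it is critical for one of these spaces. The preceding proof produces an $n$-universal schedule on the $N'$ groups, with load at most $n(n+1)D$. Apply Proposition 2.3, noting that $\rho_n(N')=\Omega(\rho_n(N))$. ∎

**REMARK 4.4.** Suppose the format consists of polynomials of degree at most $d$, where $d\ge1$. Then $\psi(t)=t^{d+1}$ works in Proposition 4.2, because a polynomial of degree at most $d$ that is $O(t^{d+1})$ is zero. With auxiliary controls, the stage constraints become second-order cone constraints. For polynomial formats, Theorem 1.5(b) therefore holds even if the absence of a gap is required only for multistage second-order cone programs.
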